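# A Speed Limit for Adaptive Methods in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods lower their effective learning rate after large gradients and raise it again when gradients shrink. Zaheer et al. argued that this increase must be controlled, and designed YOGI accordingly. We determine how much control is needed.

We consider coordinatewise methods whose step weights depend only on squared gradients, run with one sample per step, fixed momentum, and a constant or moderately decaying learning rate. Such a method has *recovery time* $\tau$ if, at all scales above its stability constant $\epsilon$, it readapts within $\tau(M)$ steps after the gradients shrink by a factor $M$. Take smooth nonconvex objectives in dimension at least three, with stochastic gradients bounded by $G$ in each coordinate, and a sufficiently small target $\delta$ for the squared gradient norm. We prove that the best complexity of these methods is the standard SGD bound multiplied by
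$$\Theta\Big(\sup_{1\le M\le G/\epsilon} M^2/\tau(M)\Big).$$
Hence adaptivity can be free of cost, uniformly in $\epsilon$, exactly when recovery takes at least quadratic time, as it does in YOGI. At the recovery speed of an exponential moving average with fixed decay and $\epsilon\le\delta$, the best complexity is $\Theta(\delta^{-4}/\log(1/\delta))$, almost the square of that of SGD. The upper bound comes from a new method, ADAHOLD. With clipping, it converges under bounded second moments for every fixed decay parameter, at a cost only logarithmic in $1/\epsilon$.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$
where $f$ is smooth, possibly nonconvex, and accessible through unbiased stochastic gradients. Stochastic gradient descent (SGD) finds a point with expected squared gradient norm at most $\delta$ from $O(1/\delta^2)$ samples [7]. Adaptive methods divide each coordinate of the step by an estimate of its gradient scale. ADAGRAD [6] and AMSGRAD [12] never reduce this estimate, so large early gradients slow them down permanently. ADAM [10] uses an exponential moving average (EMA), which forgets old gradients and lets the effective learning rate rise again. However, ADAM need not converge [12].

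Zaheer et al. [16] responded in two ways. They proved convergence with growing minibatches under the condition $1-\beta_2\le\epsilon^2/(16G^2)$, where $\beta_2$ is the EMA decay, $\epsilon$ is the stability constant and $G$ bounds the gradients. They also proposed that the effective learning rate should be allowed to increase, but only in a controlled way. Their method YOGI implements this with an additive update. Their guarantees for ADAM and YOGI have the same form, so the analysis does not say whether controlling the increase is necessary, or what the right speed is.

Later work seems to suggest that speed is irrelevant. If the current gradient is left out of its own normalizer, an EMA method converges at rate $O(1/\sqrt T)$ for every $\beta_2$ [13, 14]. These bounds, however, hide polynomial factors of $1/\epsilon$, and $\epsilon$ is usually tiny. We show that such factors are unavoidable, and that the speed of the increase determines them.

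**Contributions.** Our results concern the coordinatewise, single-sample methods of Definition 1. The first three assume a smooth objective, bounded stochastic gradients, $d\ge3$ and sufficiently small $\delta$.

- For every recovery time $\tau$, we determine the optimal complexity up to a constant factor. It is $dL\Delta G^2/\delta^2$ times $\sup_{M\le G/\epsilon}M^2/\tau(M)$, where $L$ is the smoothness constant and $\Delta$ the initial gap. The second factor stays bounded as $\epsilon\to0$ if and only if $\tau(M)=\Omega(M^2)$. The recovery time of YOGI is at this threshold.

- An EMA method in this class can match the SGD bound only if $1-\beta_2=O(\epsilon^2\log(G/\epsilon)/G^2)$. Thus the condition of [16] is necessary for this purpose, up to a logarithm. For fixed $\beta_2$ and $\epsilon\le\delta$, every such method needs $\Omega(\delta^{-4}/\log(1/\delta))$ samples. Delaying the normalizer or clipping the update does not remove this cost.

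- We introduce ADAHOLD, which attains the optimal complexity for every $\tau$. It treats a gradient of relative size $z$ as a debt to be repaid over about $z^2$ steps.

- Assuming only smoothness and bounded second moments, clipped ADAHOLD satisfies $(\mathbb E\|\nabla f\|_1)^2=O(\log(T/\epsilon)/\sqrt T)$ at a random iterate, for $\epsilon\le 1$. The bound does not depend on $\beta_2$.

**Related Work.** Rare large gradients were used against ADAM by Reddi et al. [12], and our construction starts from that idea. Their example exploits the correlation between a gradient and its normalizer. ADASHIFT [18], Delayed ADAM [13] and ADOPT [14] remove this correlation, so a lower bound for them needs another mechanism. Ours is transport by position-dependent noise, known in physics from Büttiker [2] and Landauer [11].

The closest upper bounds are those of [13, 14]. In particular, Savarese et al. [13] observe that their rate is linear in $1/\epsilon$, which makes the complexity quadratic in $1/\epsilon$. We show that this is tight up to a logarithm for fixed $\beta_2$. ADAM itself has guarantees when $\beta_2$ is chosen for the problem [17]. Logarithmic dependence on $1/\epsilon$ is known for ADAGRAD and for ADAM with $1-\beta_2\asymp1/T$ [4], and $\ell_1$ guarantees are known for ADAGRAD [8]. These last methods average over a window comparable to the whole run.

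The $\Omega(1/\delta^2)$ lower bounds of [1, 5] apply to SGD as well, so they do not measure a cost of adaptivity. Crawshaw and Liu [3] prove lower bounds for adaptive methods under relaxed smoothness. The opposite danger, forgetting too slowly, is studied in [9, 15]. We know of no earlier characterization of complexity in terms of the speed of forgetting.

**Notation.** We write $g_{t,i}$ for coordinate $i$ of $g_t$, and drop $i$ when discussing a single coordinate. The symbol $\mathbb E_t$ denotes expectation given everything before sample $t$. We let $\operatorname{clip}(r,K)$ be the projection of $r$ onto $[-K,K]$, and put $R=G/\epsilon$.

## 2 Preliminaries

At step $t$ a method receives $g_t=g(x_t,s_t)$, where the samples $s_t$ are independent and identically distributed and $\mathbb E\,g(x,s)=\nabla f(x)$. We take $x_1=0$. The class $\mathcal P(d,L,\Delta,G)$ consists of the problems on $\mathbb R^d$ with
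$$\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|,\qquad f(x_1)-\inf f\le\Delta,\qquad \|g(x,s)\|_\infty\le G .$$
We assume smoothness of $f$ only. Smoothness of each sampled loss is also assumed in [16], but the proofs there do not use it.

As in [16], the output $\hat x$ is drawn uniformly from $x_1,\dots,x_T$, and it is *$\delta$-accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le\delta$. The number of samples needed is the stochastic first-order (SFO) complexity. For SGD on this class it is $O(dL\Delta G^2/\delta^2)$ [7].

A *squared-gradient method* applies the same rule to every coordinate:
$$x_{t+1}=x_t-\sum_{j=1}^t h_{t,j}\,g_j,\qquad h_{t,j}=h_{t,j}(g_1^2,\dots,g_t^2)\ge0. \tag{2}$$
The functions $h_{t,j}$ are arbitrary and may depend on $T,\delta,d,L,\Delta,G$. The form (2) allows delays, clipping, and momentum before or after normalization. We call such a method adaptive when it gives gradients of magnitude $a$ a weight of about $\eta/a$. The next definition records how long this takes after the gradients have been larger.

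**Definition 1.** *Fix an integer $\kappa\ge2$ and $0<\epsilon\le G$. Let $\tau:[1,\infty)\to\{2,3,\dots\}$ be nondecreasing with $\tau(1)=2$. A method (2), run for $T$ steps, has recovery time $\tau$ if there is an $\eta>0$ such that, whenever $\epsilon\le a\le|g_j|\le Ma\le G$ for all $j\le t$:*

*(R1) $h_{t,j}\le\kappa(1-1/\kappa)^{t-j}\,\eta/a$ for all $j\le t$;*

*(R2) $h_{t,t}\ge\eta/(\kappa a)$, provided that $\kappa\le t\le T/\kappa$ and $|g_j|=a$ for all $j$ with $\max\{0,t-\tau(M)\}<j\le t$.*

Condition (R1) says that momentum decays geometrically and that the normalizer is never much below the smallest gradient seen. Condition (R2) says that the method has readapted after $\tau(M)$ small gradients. When $M=1$ all magnitudes equal $a$, so $\tau(1)=2$ is only a convention. Since (R2) is required only for $t\le T/\kappa$, constant, linear and cosine schedules are all covered.

We treat $\kappa$ as a constant. Let $T^*(\delta,\epsilon,\tau)$ be the least $T$ for which some method with recovery time $\tau$ is $\delta$-accurate on all of $\mathcal P(d,L,\Delta,G)$. Our results are expressed through
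$$\Lambda_\tau(R)=\sup_{1\le M\le R}\frac{M^2}{\tau(M)}\ \ge\ \frac12 .$$

## 3 Algorithms

We first prove a lower bound for all methods with a given recovery time (3.1), and then give a method that attains it (3.2). The proofs are in the Appendix.

### 3.1 Adam and its relatives

Suppose that the second-moment estimate $v$ is an EMA, either debiased or initialized at the first squared gradient. If all magnitudes lie in $[a,Ma]$, then $v\ge a^2$. After $n$ gradients of magnitude $a$, we have $v\le a^2+\beta_2^nM^2a^2$. Therefore RMSPROP, ADAM, Delayed ADAM and ADOPT, with or without clipping at a level of at least one, have recovery time
$$\tau_{\rm EMA}(M)=2+\Big\lceil\frac{2\ln M}{1-\beta_2}\Big\rceil ,$$
with $\kappa=O(1/(1-\beta_1))$ for momentum $\beta_1$. In the delayed methods we let the first gradient initialize $v$ without a move.

YOGI uses $v_t=v_{t-1}-(1-\beta_2)\operatorname{sign}(v_{t-1}-g_t^2)g_t^2$. When it is initialized at $g_1^2$, we have $\beta_2a^2\le v_t\le2M^2a^2$. A gradient of magnitude $a$ lowers $v$ by exactly $(1-\beta_2)a^2$ while $v>a^2$, and preserves the inequality $v\le2a^2$. So for $\beta_2\ge1/2$, YOGI has recovery time
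$$\tau_{\rm YOGI}(M)=2+\Big\lceil\frac{2(M^2-1)}{1-\beta_2}\Big\rceil .$$

Our main result turns this difference into a difference in complexity.

**Theorem 1.** *There is a constant $c\in(0,1)$, depending only on $\kappa$, with the following property. Let $d\ge3$, $1\le M\le G/\epsilon$ and*
$$\delta\le c\,\min\Big\{\frac{L^2\Delta^2}{dG^2},\ \frac{dG^2M}{\max\{M,\tau(M)\}^2}\Big\}. \tag{3}$$
*If a method with recovery time $\tau$ is run for*
$$T\le c\,\frac{dL\Delta G^2}{\delta^2}\cdot\frac{M^2}{\tau(M)}$$
*steps, then $\mathbb E\|\nabla f(\hat x)\|^2>\delta$ on some problem in $\mathcal P(d,L,\Delta,G)$.*

The theorem holds for every learning rate $\eta$. It is proved with copies of a three-dimensional instance, which works as follows.

Two coordinates usually receive gradients of magnitude $G/M$. They receive a spike of magnitude $G$ about once every $\tau(M)$ steps, up to a constant factor, so the method has usually recovered before the next spike. Along the mean of these two coordinates, the objective is a sawtooth that rises on average. On its rising parts, the small gradients point the wrong way and the spikes restore unbiasedness.

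The method now faces a dilemma. If it discounts the spikes, the small gradients carry it uphill. If it gives the spikes full weight, they throw it over the teeth, and the quiet falling parts keep it from returning. One potential function covers both cases and everything between them.

The third coordinate always receives gradients of magnitude $G$, so it descends slowly. The climb in the first two coordinates moves its target away. This leaves the method with one option, a learning rate so small that it needs the stated number of steps.

Taking $M=G/\epsilon$ gives the following consequence.

**Corollary 1.** *Let $d\ge3$ and $G\ge2\epsilon$, and let $\delta$ satisfy (3) with $M=G/\epsilon$ and $\tau=\tau_{\rm EMA}$. Every method with recovery time $\tau_{\rm EMA}$ has SFO complexity*
$$\Omega\Big(\frac{dL\Delta G^2}{\delta^2}\cdot\frac{(1-\beta_2)\,G^2}{\epsilon^2\log(G/\epsilon)}\Big).$$

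### 3.2 AdaHold

The lower bound suggests a remedy. A normalized gradient $z$ contributes $z^2$ to the variance of the trajectory, so the method should stay cautious for about $z^2$ steps afterwards. Algorithm 1 records these obligations on a stack of pairs (level, timer). It takes the delayed normalizer, the clipping and the placement of momentum from ADOPT [14]. The stack is the new ingredient.

> **Algorithm 1** ADAHOLD (applied to each coordinate)
>
> **Input:** $\eta,\epsilon>0$; $\beta_1,\beta_2\in[0,1)$; $\rho\in(0,1/2]$; $K\in[1,\infty]$
>
> Draw $g_1$. Set $e_1=g_1^2$, $m_1=0$, $x_2=x_1$, and start with an empty stack.
>
> **for** $t=2$ **to** $T$ **do**
> 1. $v_t=\max\{\epsilon^2,\ e_{t-1},\ \text{level of the top entry, if any}\}$
> 2. Draw $g_t$ and set $z_t=\operatorname{clip}(g_t/\sqrt{v_t},K)$.
> 3. $m_t=\beta_1m_{t-1}+(1-\beta_1)z_t$ and $x_{t+1}=x_t-\eta m_t$
> 4. $e_t=\beta_2e_{t-1}+(1-\beta_2)g_t^2$
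> 5. If the stack is nonempty, lower the top timer by one, and remove that entry if its timer is zero.
> 6. If $\rho z_t^2\ge1$, push the entry $(2v_t,\lfloor\rho z_t^2\rfloor)$.
>
> **end for**

A large gradient only doubles the stored level. Its size determines how long that level is held.

**Proposition 1.** *ADAHOLD is a squared-gradient method. For $\kappa\ge2/(1-\beta_1)$ it has recovery time $\tau$ whenever, for all $1<M\le G/\epsilon$,*
$$\tau(M)\ge1+\max\Big\{\lfloor2\rho M^2\rfloor,\ \frac{2\ln M}{1-\beta_2}\Big\}.$$
*If $\beta_2=0$, the second term in the maximum may be omitted.*

**Theorem 2.** *Let $T\ge2$, $K=\infty$, $\epsilon\le G$, $Z=d(3T/\rho+2G^2/\epsilon^2)$ and $\eta=\sqrt{(1-\beta_1)\Delta/(LZ)}$. On every problem in $\mathcal P(d,L,\Delta,G)$, ADAHOLD satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4G}{T}\sqrt{\frac{L\Delta Z}{1-\beta_1}} .$$

Choosing $\rho=1/(4\Lambda_\tau(R))$ matches Theorem 1.

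**Corollary 2.** *Let $d\ge3$, and let $\delta$ satisfy (3) for all $1\le M\le G/\epsilon$. Then*
$$T^*(\delta,\epsilon,\tau)=\Theta\Big(\frac{dL\Delta G^2}{\delta^2}\,\Lambda_\tau(G/\epsilon)\Big),$$
*with constants depending only on $\kappa$. The factor $\Lambda_\tau(G/\epsilon)$ is bounded as $\epsilon\to0$ if and only if $\tau(M)=\Omega(M^2)$.*

For example, recovery in time $\Theta(M^\gamma)$ with $0\le\gamma<2$ costs a factor $\Theta((G/\epsilon)^{2-\gamma})$. For EMA recovery we can also allow $\epsilon$ to be arbitrarily small compared with $\delta$.

**Corollary 3.** *Fix $d\ge3$ and $L,\Delta,G,\kappa,\beta_2$. For sufficiently small $\delta$ and all $0<\epsilon\le G/2$,*
$$T^*(\delta,\epsilon,\tau_{\rm EMA})=\Theta\Big(\frac{\bar M^2}{\delta^2\log\bar M}\Big),\qquad \bar M=\min\{G/\epsilon,\,1/\delta\}.$$
*In particular, it is $\Theta(\delta^{-4}/\log(1/\delta))$ when $\epsilon\le\delta$.*

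Theorem 2 still has a lower-order term that is polynomial in $1/\epsilon$. Clipping removes it, and also removes the need for bounded gradients.

**Theorem 3.** *Let $f$ be $L$-smooth with $f(x_1)-\inf f\le\Delta$. Suppose that the stochastic gradients are unbiased and that $\mathbb E\,g_i(x,s)^2\le G_i^2$ for all $x$ and $i$, where $G_i>0$. Put*
$$\Gamma=\sum_iG_i,\qquad \ell=\frac3\rho+\log_2\Big(1+\frac{T\max_iG_i^2}{\epsilon^2}\Big).$$
*For $T\ge2$ and all $\beta_1,\beta_2\in[0,1)$, ADAHOLD with $K=\sqrt T$ and $\eta=\sqrt{(1-\beta_1)\Delta/(dLT)}$ satisfies*
$$\big(\mathbb E\|\nabla f(\hat x)\|_1\big)^2\le\frac{96\,\ell}{\sqrt T}\,(\Gamma+d\epsilon)\Big(\Gamma+\sqrt{\frac{dL\Delta}{1-\beta_1}}\Big).$$

**Discussion about Theoretical Results.** These results separate two defects of ADAM. Correlation between a gradient and its normalizer prevents convergence, and a delay cures it. Fast recovery costs a polynomial factor even after the correlation is gone. Within Definition 1, this second cost can be removed only by enlarging $\epsilon$ or slowing the recovery.

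Slowing an EMA until it is safe at the extreme ratio $G/\epsilon$ also makes it slow to follow a modest change of scale. Quadratic recovery avoids this. With fixed $\rho$ and $\beta_2$, ADAHOLD follows any bounded change of scale in a bounded number of steps, however small $\epsilon$ is.

Quadratic recovery is necessary for every method in the class to match SGD uniformly in $\epsilon$, and it suffices for ADAHOLD. We do not claim that YOGI itself attains the SGD bound, since its normalizer contains the current gradient. Our results show that its recovery time has the right order.

## 4 Discussion

The principle of controlled increase proposed in [16] has an exact quantitative form: the price of adaptivity is the largest value of $M^2/\tau(M)$ over the range of scales to which a method adapts.

The lower bound has several restrictions. It concerns one sample per step and uses noise whose law changes abruptly with $x$. It does not cover minibatch averages, smooth individual losses, warm-up or $1/\sqrt t$ schedules, or momentum tending to one with $T$. It also excludes weights that depend on signs or on other coordinates. It would be interesting to know which of these changes affect the answer.

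ADAHOLD stores at most $2\log_2(G/\epsilon)$ stack entries per coordinate under bounded gradients. We have not evaluated it empirically.

# Appendix

## A Proof of Theorem 1

Fix the method and its $\eta$, and write $\tau=\tau(M)$. We prove the following three-dimensional statement.

**Claim.** *There is $c_0=c_0(\kappa)\in(0,1/2]$ such that, if*
$$0<\mu\le c_0\min\Big\{\frac{L\Delta}{G},\ \frac{G\sqrt M}{\max\{M,\tau\}}\Big\},\qquad T\le c_0\frac{L\Delta G^2M^2}{\mu^4\tau}, \tag{4}$$
*then $\mathbb E\|\nabla f(\hat x)\|^2\ge\mu^2/(4\kappa^2)$ on some problem in $\mathcal P(3,L,\Delta,G)$.*

To deduce the theorem, let $n=\lfloor d/3\rfloor\ge d/5$. Apply the claim with gap $\Delta/n$ and $\mu^2=8\kappa^2\delta/n$. For small enough $c$, the hypotheses of the theorem imply (4). Sum $n$ copies of the resulting problem on disjoint coordinates, and give any remaining coordinates zero gradient. The sum belongs to $\mathcal P(d,L,\Delta,G)$. Since the method acts coordinatewise, its expected squared gradient norm is at least $n\mu^2/(4\kappa^2)=2\delta$.

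We now prove the claim. The letter $C$ denotes constants that depend on $\kappa$ but not on $c_0$. From (4),
$$\mu\sqrt M\le c_0G,\qquad \mu^2\tau\le G^2,\qquad \mu G/L\le c_0\Delta. \tag{5}$$
Write a point as $x=(x^{(1)},x^{(2)},y)$.

### A.1 Large learning rates

Suppose that $\eta\ge\kappa\mu/L$. Let $f(x)=F(y)$, where $F'(y)=\operatorname{clip}(Ly+\mu,\mu)$. This function is $L$-smooth and has gap $\mu^2/(2L)\le\Delta$. The first two gradient coordinates are zero. The third is $\pm G$ with mean $F'(y)$, so each sign has probability at least $1/4$.

We have $|F'|=\mu$ outside the open interval $(-2\mu/L,0)$, and in particular at $x_1$. For $\kappa\le t\le T/\kappa$, apply (R2) with magnitude $G$ and ratio $1$. Given the past, the two possible values of $y_{t+1}$ differ by $2h_{t,t}G\ge2\eta/\kappa\ge2\mu/L$. At least one of them is outside the interval.

The expected number of iterates with $\|\nabla f\|=\mu$ is therefore at least
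$$1+\tfrac14\max\{0,T/\kappa-\kappa\}\ \ge\ T/(4\kappa^2).$$
The inequality follows by considering $T\le2\kappa^2$ and $T>2\kappa^2$ separately. This proves the claim in this case.

From now on, $\eta<\kappa\mu/L$.

### A.2 The objective

Set
$$a=\frac GM,\qquad p=\frac1{4\kappa\tau},\qquad \nu=\frac{6\kappa^2\mu}{\sqrt M},\qquad \lambda=\max\Big\{\kappa^3\eta M,\ \frac{4\nu}L\Big\}.$$
Then $\nu\lambda\le C\mu^2\sqrt M/L$. For small $c_0$, (4) and (5) give
$$\nu\le a,\qquad \frac{\nu}{pG}\le Cc_0\le\frac1{15},\qquad \eta G+\nu\lambda\le C\frac{\mu G}{L}\le Cc_0\Delta. \tag{6}$$

Let $q$ be the continuous 16-periodic function that equals $-1$ on $[0,5]$, equals $1$ on $[6,15]$, and is linear on $[5,6]$ and $[15,16]$. It is 2-Lipschitz with mean $1/4$. Hence $Q(r)=\int_0^r(q-1/4)$ is periodic, and $|Q|\le20$. Define
$$u=\frac{x^{(1)}+x^{(2)}}2,\qquad \omega(x)=y+\frac{\nu u}{2\mu},\qquad f(x)=2\nu\lambda\,Q(u/\lambda)+\psi(\omega(x)).$$
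Here $\psi'$ equals $\mu$ on $[-\Delta/(2\mu),\infty)$. To the left of this half-line it falls linearly to zero, with slope $L'=L/(2\|\nabla\omega\|^2)$, and then stays zero. Note that $\|\nabla\omega\|^2=1+\nu^2/(8\mu^2)\le C$.

The first term of $f$ has smoothness constant at most $2\nu/\lambda\le L/2$, and the second has smoothness constant $L/2$. By (5) and (6),
$$f(0)-\inf f\le40\nu\lambda+\frac\Delta2+\frac{\mu^2}{2L'}\le\Delta .$$

The first two partial derivatives of $f$ both equal
$$k(x)=\nu\big(q(u/\lambda)-\tfrac14\big)+\frac{\nu}{4\mu}\psi'(\omega(x)),\qquad |k(x)|\le\tfrac54\nu .$$
On the half-space $\mathcal A=\{x:\mu\,\omega(x)\ge-\Delta/2\}$ we have
$$k(x)=\nu\,q(u/\lambda),\qquad \partial_yf(x)=\mu .$$
It suffices to show that, with probability at least $1/2$, all $T$ iterates lie in $\mathcal A$.

### A.3 The stochastic gradients

Each sample is labelled a *spike* with probability $p$, and *quiet* otherwise. The label does not depend on $x$. Put $r=G$ for a spike and $r=a$ for a quiet sample. Draw $\bar g\in\{-r,0,r\}$ as follows.

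- **Type I:** the sample is quiet, or $k(x)=-\nu$. Let $\bar g=-r$ with probability $\nu/r$, and $\bar g=0$ otherwise.
- **Type II:** the sample is a spike and $k(x)\ne-\nu$. Let $\bar g=\pm G$ with mean $(k(x)+(1-p)\nu)/p$.

The mean in type II has absolute value at most $3\nu/p\le G$, so both laws exist by (6). At every point, averaging over the label gives $\mathbb E\bar g=k(x)$.

If $\bar g\ne0$, the first two gradient coordinates are $(\bar g,\bar g)$. If $\bar g=0$, they are $(r,-r)$ or $(-r,r)$ with equal probability. The third coordinate is an independent $\pm G$ with mean $\partial_yf(x)$. This oracle is unbiased and bounded by $G$, so the problem lies in $\mathcal P(3,L,\Delta,G)$.

The squared gradients depend only on the labels, and they agree in the first two coordinates. **Condition on all $T$ labels.** The weights $h_{t,j}$ of the first two coordinates are then equal and deterministic. The weights $h'_{t,j}$ of the third are deterministic too. Below, $\mathbb E_j$ includes this conditioning.

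By (R1), the total weights satisfy
$$w_j:=\sum_{t=j}^Th_{t,j}\le\frac{\kappa^2\eta M}{G},\qquad w'_j:=\sum_{t=j}^Th'_{t,j}\le\frac{\kappa^2\eta}{G}.$$
Define $\tilde u_t=-\sum_{j<t}w_j\bar g_j$ and $\tilde y_t=-\sum_{j<t}w'_jg_{j,3}$. Again by (R1),
$$|u_t-\tilde u_t|\le G\sum_{j<t}\sum_{i\ge t}h_{i,j}\le\kappa^3\eta M\le\lambda,\qquad |y_t-\tilde y_t|\le\kappa^3\eta. \tag{7}$$

### A.4 The potential

Let $V(0)=0$, and let $V'$ be the continuous 16-periodic function with $V'(2)=2$ and $V'(3)=1$ that is linear on $[2,3]$ and $[3,18]$. Then $1\le V'\le2$, and $V''=1/15$ on $(3,18)+16\mathbb Z$. Since $V'$ has mean $3/2$, we also have $|V(r)-3r/2|\le8$. Define
$$N_t=\mu\tilde y_t+\frac{\nu\lambda}3V(\tilde u_t/\lambda).$$
Then $N_1=0$, and by (6) and (7),
$$|N_t-\mu\,\omega(x_t)|\le C(\eta\mu+\nu\lambda)\le Cc_0\Delta. \tag{8}$$

Put
$$\zeta_j=-w_j\bar g_j/\lambda,\qquad Y_j=V(\tilde u_j/\lambda+\zeta_j)-V(\tilde u_j/\lambda).$$
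We have $|\zeta_j|\le1$ and $|Y_j|\le2|\zeta_j|$. Given the labels and the past, the type of step $j$ is known. We bound the drift for each type.

*Type I.* Here $\zeta_j\ge0$ and $\mathbb E_j\zeta_j=w_j\nu/\lambda$. Since $Y_j\ge\zeta_j$ and $Y_j^2\le4\zeta_j$,
$$\mathbb E_jY_j-\frac{\mathbb E_jY_j^2}{240}\ \ge\ \frac{w_j\nu}{2\lambda}\ \ge\ 0. \tag{9}$$

*Type II, with $x_j\in\mathcal A$.* Here $q(u_j/\lambda)\ne-1$, so $u_j/\lambda\in(5,16)+16\mathbb Z$. By (7) and $|\zeta_j|\le1$, the segment from $\tilde u_j/\lambda$ to $\tilde u_j/\lambda+\zeta_j$ lies in $(3,18)+16\mathbb Z$. Consequently
$$Y_j=V'(\tilde u_j/\lambda)\,\zeta_j+\zeta_j^2/30 .$$
The magnitude $\xi=|\zeta_j|=w_jG/\lambda$ is deterministic, and $|\mathbb E_j\zeta_j|\le3\nu\xi/(pG)$. Thus
$$\mathbb E_jY_j-\frac{\mathbb E_jY_j^2}{240}\ \ge\ -\frac{6\nu}{pG}\,\xi+\frac{\xi^2}{60}\ \ge\ -540\Big(\frac\nu{pG}\Big)^2. \tag{10}$$
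The last step minimizes over $\xi$. It therefore holds whatever weight the method gives to the spike.

### A.5 The iterates stay in $\mathcal A$

Let $P=\eta\mu^2/G$, and let $S_t$ be the number of spikes up to time $t$. We apply Lemma 1 three times, the first time to the labels and the other two conditionally on them.

1. For the negative spike indicators, with $\theta=1$, it gives $S_t\le2pt+2$.
2. For $X_j=-\mu w'_jg_{j,3}$, take $\theta=\kappa^2\eta G$. Then $\mathbb E_jX_j\ge-\kappa^2P$ and $\mathbb E_jX_j^2/\theta\le\kappa^2P$. This gives $\mu\tilde y_{t+1}\ge-2\kappa^2Pt-2\kappa^2\eta G$.
3. For $Y_j$, with $\theta=240$, it gives $\sum_{j\le t}Y_j\ge\sum_{j\le t}(\mathbb E_jY_j-\mathbb E_jY_j^2/240)-480$.

With probability at least $1-3e^{-2}>1/2$, all three bounds hold for every $t\le T$. On this event we argue by induction. We have $x_1\in\mathcal A$. Suppose that $x_1,\dots,x_t\in\mathcal A$, where $t<T$.

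Call a step $j$ *recovered* if $\kappa\le j\le T/\kappa$ and no spike occurs in $(j-\tau,j]$. Each spike excludes at most $\tau$ steps. So the number of recovered steps up to time $t$ is at least
$$\frac t\kappa-\kappa-\tau S_t\ \ge\ \frac t{2\kappa}-\kappa-2\tau .$$
A recovered step is of type I, and (R2) gives $w_j\ge\eta M/(\kappa G)$. After multiplication by $\nu\lambda/3$, its contribution in (9) is at least
$$\frac{w_j\nu^2}6\ge6\kappa^3P .$$
Other type I steps contribute a nonnegative amount.

After the same multiplication, (10) says that a type II step loses at most $D=180\,\nu^3\lambda/(pG)^2$. By (6), $D\le\nu\lambda$. Using $\lambda\le\kappa^3\eta M+4\nu/L$, we also get, for small $c_0$,
$$2pD\ \le\ C\frac{\nu}{pG}\,P+C\frac{\nu^4}{pLG^2}\ \le\ P+C\frac{\mu^4\tau}{LG^2M^2}.$$

Adding these estimates gives
$$
\begin{aligned}
N_{t+1}&\ge 6\kappa^3P\Big(\frac t{2\kappa}-\kappa-2\tau\Big)-D(2pt+2)-160\nu\lambda-2\kappa^2Pt-2\kappa^2\eta G\\
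&\ge(\kappa^2-1)Pt-C\frac{\mu^4\tau\,t}{LG^2M^2}-C(\tau P+\eta G+\nu\lambda).
\end{aligned}
$$
The first term is nonnegative. By (5), $\tau P\le\eta G$. Hence (4) and (6) give $N_{t+1}\ge-Cc_0\Delta$. By (8), $\mu\,\omega(x_{t+1})\ge-Cc_0\Delta\ge-\Delta/2$ once $c_0$ is small enough. So $x_{t+1}\in\mathcal A$, which completes the induction.

With probability at least $1/2$, every iterate therefore has $\|\nabla f(x_t)\|\ge\mu$. This proves the claim. $\square$

## B Proof of Theorem 2 and Related Results

**Proof of Proposition 1.** The quantities $v_t$, $z_t^2$ and the stack depend only on squared gradients. The update has the form (2), with $h_{t,1}=0$ and
$$h_{t,j}=\eta(1-\beta_1)\beta_1^{t-j}\min\{v_j^{-1/2},K/|g_j|\}\qquad(2\le j\le t).$$
Suppose that all magnitudes lie in $[a,Ma]$, with $a\ge\epsilon$. Then $v_j\ge e_{j-1}\ge a^2$, which gives (R1).

A gradient of magnitude $a$ is not clipped and causes no push. If all gradients so far have magnitude $a$, then $v_t=a^2$. Otherwise, the hypothesis of (R2) places $\tau(M)-1$ such gradients immediately before step $t$. By Lemma 2(a), the timers sum to at most $\lfloor2\rho M^2\rfloor$ before these steps, so the stack is empty at step $t$. Also,
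$$e_{t-1}\le a^2+\beta_2^{\tau(M)-1}M^2a^2\le2a^2 .$$
For $\beta_2=0$, this needs only $\tau(M)\ge2$. In all cases $v_t\le2a^2$, and so $h_{t,t}\ge\eta(1-\beta_1)/(\sqrt2a)$. This gives (R2). $\square$

**Proof of Theorem 2.** An entry pushed at step $j$ has level $2v_j\le g_j^2\le G^2$, so $v_{t,i}\le G^2$. Since $v_t$ is determined before $g_t$ is drawn and $K=\infty$,
$$\mathbb E_t\langle\nabla f(x_t),z_t\rangle=\sum_i\frac{(\partial_if(x_t))^2}{\sqrt{v_{t,i}}}\ge\frac{\|\nabla f(x_t)\|^2}{G}.$$
Lemma 2(b) gives $\sum_t\|z_t\|^2\le Z$. By Lemma 3,
$$\sum_{t=2}^T\mathbb E\|\nabla f(x_t)\|^2\le G\Big(\frac\Delta\eta+\frac{L\eta Z}{1-\beta_1}\Big)=2G\sqrt{\frac{L\Delta Z}{1-\beta_1}} .$$
As $x_1=x_2$, including $t=1$ at most doubles the sum. Dividing by $T$ finishes the proof. $\square$

**Proof of Corollary 2.** For the lower bound, take the supremum over $M$ in Theorem 1.

For the upper bound, write $\Lambda=\Lambda_\tau(R)$. Run ADAHOLD with $\beta_1=\beta_2=0$, $K=\infty$ and $\rho=1/(4\Lambda)$. For $M\le R$ we have $1+2\rho M^2\le1+\tau(M)/2\le\tau(M)$. By Proposition 1, the method has recovery time $\tau$.

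Since $R^2\le\Lambda\tau(R)$, we have $Z\le14d\Lambda T$ when $T\ge\tau(R)$. Theorem 2 then gives $\delta$-accuracy for
$$T\ge\max\big\{\tau(R),\ 224\,dL\Delta G^2\Lambda/\delta^2\big\}. \tag{11}$$
Condition (3) at $M=R$ implies $\delta\le dG^2/\tau(R)$. Multiplying its two bounds gives $\delta\le L\Delta$. Hence $\tau(R)\le dL\Delta G^2/\delta^2$, and the second term of (11) dominates. The last assertion follows from the definition of $\Lambda_\tau$. $\square$

**Proof of Corollary 3.** Write $\tau=\tau_{\rm EMA}$. For fixed $\beta_2$, we have $\tau(M)=O(M)$, and $\Lambda_\tau(r)=\Theta(r^2/\log r)$ for $r\ge2$. For a small constant $c'$ and small $\delta$, condition (3) holds with $M=\min\{G/\epsilon,c'/\delta\}$. Theorem 1 gives the lower bound.

Let $\epsilon_0=\delta/(4dG)$. If $\epsilon\ge\epsilon_0$, the upper bound follows from (11).

If $\epsilon<\epsilon_0$, run the method of the previous proof with $\epsilon_0$ in place of $\epsilon$, and make one change. When $v_t=\epsilon_0^2$ and $0<|g_t|<\epsilon_0$, use $z_t=g_t/|g_t|$.

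This is still a squared-gradient method satisfying (R1). The changed steps have $z_t^2=1$ and cause no push, so Lemma 2 still holds. For $a\ge\epsilon_0$, condition (R2) holds as before. For $a<\epsilon_0$, the timers sum to at most
$$2\rho\min\{M,G/\epsilon_0\}^2\le\tau(M)/2 .$$
Under the hypothesis of (R2), the stack is therefore empty and $v_t=\epsilon_0^2$, so $h_{t,t}=\eta/a$. Thus the method has recovery time $\tau$ at all scales down to $\epsilon$.

The change alters $z_t$ by at most one, and only when $v_t=\epsilon_0^2$. In that case a coordinate with true derivative $\mu$ satisfies
$$\mu\,\mathbb E_tz_t\ge\frac{\mu^2}{\epsilon_0}-|\mu|\ge\frac{\mu^2}{2\epsilon_0}-\frac{\epsilon_0}2 .$$
So $\mu\,\mathbb E_tz_t\ge\mu^2/(2G)-\epsilon_0/2$ at every step. The proof of Theorem 2 now gives twice its previous bound, plus $2dG\epsilon_0=\delta/2$. Hence $O(\delta^{-2}\Lambda_\tau(G/\epsilon_0))$ steps suffice. $\square$

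## C Proof of Theorem 3

Fix a step $t\ge2$ and a coordinate $i$. Write $\mu=\partial_if(x_t)$, $b=\sqrt{v_{t,i}}$, $z=z_{t,i}$ and $\pi=\mathbb E_tz^2/K^2$. Clipping occurs with conditional probability at most $\pi$. By Cauchy–Schwarz, $|b\,\mathbb E_tz-\mu|\le G_i\sqrt\pi$. We claim that
$$\frac{\mu^2}{2(b+G_i/K)}\le\mu\,\mathbb E_tz+\frac{4G_i}{K}\,\mathbb E_tz^2. \tag{12}$$

If $|\mu|\ge2G_i\sqrt\pi$, then $\mu\,\mathbb E_tz\ge\mu^2/(2b)$, and (12) follows. Otherwise, both $|\mu\,\mathbb E_tz|$ and the left side of (12) are at most $2G_iK\pi$. The last term of (12) equals $4G_iK\pi$, so (12) holds again.

Apply Lemma 2(b) with $B^2=\epsilon^2+\sum_tg_{t,i}^2$. Jensen's inequality and $K^2=T$ give $\mathbb E\sum_tz_{t,i}^2\le T\ell$. Summing (12) and using Lemma 3, we obtain
$$
\begin{aligned}
U:=\mathbb E\sum_{t=2}^T\sum_i\frac{(\partial_if(x_t))^2}{\sqrt{v_{t,i}}+G_i/K}
&\le\frac{2\Delta}\eta+\frac{2L\eta\,dT\ell}{1-\beta_1}+8\Gamma\ell\sqrt T\\
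&\le8\ell\sqrt T\Big(\Gamma+\sqrt{\frac{dL\Delta}{1-\beta_1}}\Big).
\end{aligned}
$$

Each $e_{t,i}$ is a weighted average of squared gradients with deterministic weights, so $\mathbb E\,e_{t,i}\le G_i^2$. By Lemma 2(c), $\mathbb E\sum_tv_{t,i}\le T(\epsilon^2+2G_i^2)$. Therefore
$$W:=\mathbb E\sum_{t=2}^T\sum_i\big(\sqrt{v_{t,i}}+G_i/K\big)\le T(d\epsilon+3\Gamma).$$
Cauchy–Schwarz gives $\big(\sum_{t=2}^T\mathbb E\|\nabla f(x_t)\|_1\big)^2\le UW$. Since $x_1=x_2$, we conclude that $(\mathbb E\|\nabla f(\hat x)\|_1)^2\le4UW/T^2$, which implies the stated bound. $\square$

## D Auxiliary Lemmas

Lemmas 1 and 3 are standard, and we include their proofs for completeness.

**Lemma 1.** *Let $X_1,X_2,\dots$ be adapted random variables with $|X_j|\le\theta$. With probability at least $1-e^{-2}$, for all $t$,*
$$\sum_{j\le t}X_j\ge\sum_{j\le t}\Big(\mathbb E_jX_j-\frac{\mathbb E_jX_j^2}{\theta}\Big)-2\theta .$$

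*Proof.* For $|r|\le1$ we have $e^{-r}\le1-r+r^2$. Hence
$$\exp\Big(\frac1\theta\sum_{j\le t}\Big(\mathbb E_jX_j-\frac{\mathbb E_jX_j^2}\theta-X_j\Big)\Big)$$
is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it ever exceeds $e^2$ with probability at most $e^{-2}$. $\square$

**Lemma 2.** *Consider one coordinate of ADAHOLD on any sequence with $|g_t|\le B$, where $B\ge\epsilon$.*

*(a) Suppose that $v_t\ge a^2$ for all $t$, where $0<a\le B$. At any time the stack has at most $\log_2(B^2/a^2)$ entries. The steps $j$ that pushed these entries satisfy $\sum_jz_j^2\le2B^2/a^2$.*

*(b) $\sum_{t=2}^Tz_t^2\le3T/\rho+\min\{2B^2/\epsilon^2,\ K^2\log_2(B^2/\epsilon^2)\}$, where the second term of the minimum is omitted if $K=\infty$.*

*(c) $\sum_{t=2}^Tv_t\le T\epsilon^2+\sum_{t=2}^T(e_{t-1}+g_t^2)$.*

*Proof.* (a) When an entry is pushed at step $j$, the value $v_j$ is at least every level remaining below it. By induction, the entry at height $k$ was pushed with $v_j\ge2^{k-1}a^2$. A push requires $z_j^2\ge1/\rho\ge2$, so
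$$2^ka^2\le2v_j\le g_j^2\le B^2 .$$
This bounds the height. Also $z_j^2\le2^{1-k}B^2/a^2$, and summing over $k$ gives the second assertion.

(b) Steps without a push contribute at most $T/\rho$. A step with a push has $z_j^2\le2\lfloor\rho z_j^2\rfloor/\rho$. At most one timer is lowered per step, so the initial timers of the removed entries sum to at most $T$. The steps that pushed those entries contribute at most $2T/\rho$. For the entries still present at the end, use (a) with $a=\epsilon$, together with $z_j^2\le K^2$.

(c) Bound the maximum defining $v_t$ by the sum of its terms. An entry pushed at step $j$ is on top at the start of at most $\lfloor\rho z_j^2\rfloor$ steps. Its total contribution is at most $2\rho v_jz_j^2\le g_j^2$. $\square$

**Lemma 3.** *If $f$ is $L$-smooth and $f(x_1)-\inf f\le\Delta$, then ADAHOLD satisfies*
$$\sum_{t=2}^T\langle\nabla f(x_t),z_t\rangle\le\frac\Delta\eta+\frac{L\eta}{1-\beta_1}\sum_{t=2}^T\|z_t\|^2 .$$

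*Proof.* Put $\tilde x_t=x_t-\frac{\eta\beta_1}{1-\beta_1}m_{t-1}$. Then $\tilde x_2=x_1$ and $\tilde x_{t+1}=\tilde x_t-\eta z_t$. By smoothness,
$$f(\tilde x_{t+1})\le f(\tilde x_t)-\eta\langle\nabla f(x_t),z_t\rangle+\frac{L\eta^2\beta_1}{1-\beta_1}\|m_{t-1}\|\|z_t\|+\frac{L\eta^2}2\|z_t\|^2 .$$
Convexity gives $\|m_t\|^2\le\beta_1\|m_{t-1}\|^2+(1-\beta_1)\|z_t\|^2$, and hence $\sum_t\|m_t\|^2\le\sum_t\|z_t\|^2$. By Cauchy–Schwarz, $\sum_t\|m_{t-1}\|\|z_t\|\le\sum_t\|z_t\|^2$. Summing over $t$ and using $\frac12+\frac{\beta_1}{1-\beta_1}\le\frac1{1-\beta_1}$ proves the lemma. $\square$
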